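# Doubly exponential stalling of normal refresh for congruent disks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Normal refresh replaces each disk-separation constraint by a supporting halfspace, solves the convex subproblem, and recomputes the normals. Xue and Chen proved that its steps are square-summable and that its cluster points are Karush–Kuhn–Tucker (KKT) points. We show how far this can be improved for exact subproblem solves and a fixed proximal weight. Our lower bounds use $N=4\ell+2$ congruent disks in the plane, with the sum of squared distances to explicit goals as the cost. We construct a strict local minimizer with independent active gradients and strict complementarity. From almost every nearby start, the position error is asymptotic to a positive multiple of $k^{-1/(2^{\ell+1}-2)}$. From a ball of starts whose radius is independent of $N$, the iterates stay a fixed distance from every KKT point for $2^{2^\ell}$ refreshes. Changing two goals gives a saddle that holds all nearby starts equally long. Conversely, for strongly convex quadratic position costs and arbitrary safety distances, every run converges at rate $O(k^{-1/6^{4N}})$. The worst-case convergence exponent is therefore $2^{-\Theta(N)}$.

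**Keywords:** reverse-convex programming; collision avoidance; normal refresh; Łojasiewicz exponent; lower bound

**Mathematics Subject Classification:** 90C26, 65K05, 52C25

## 1. Introduction

A separation constraint $|p_i-p_j|\ge d_{ij}$ is reverse convex. Freezing its normal gives a halfspace, and the resulting convex program can be solved by consensus multiplier methods. Xue and Chen [1] return to the disk program through an outer loop that refreshes the normals. Under compactness and a uniform strict-point condition, their Theorem 6.17 gives feasible iterates, square-summable steps, and KKT cluster points. Its proof gives no rate, and it deliberately draws no conclusion from approximate alignment of the normals.

One might expect much more in the simplest case, where congruent disks move freely and each is attracted to a goal. The cost then has identity Hessian, and dilation supplies a constraint qualification at every feasible point [1, Lemma 4.2]. We show that this case is already the worst possible, up to the base of an exponential.

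1. **An exact slow rate.** With $4\ell+2$ disks, the error can decay like $k^{-1/(2^{\ell+1}-2)}$ from almost every start near a strict local minimizer (Theorem 5.2). The linear independence constraint qualification (LICQ) and strict complementarity hold there, with constants independent of $\ell$.
2. **Doubly exponential stalling.** On a ball of starts of fixed radius, reaching a fixed position accuracy takes more than $2^{2^\ell}$ refreshes. Leaving a fixed neighborhood of a saddle can take as long (Theorem 5.4).
3. **A matching upper bound.** For strongly convex quadratic position costs, every run has finite length and converges with exponent at least $6^{-4N}$ (Theorem 5.1). Square-summability thus improves to summability, and no smaller power works for all $N$ (Corollary 5.3).

For example, 42 disks give the rate $k^{-1/2046}$ and a stall of $2^{1024}$ refreshes.

Section 2 reviews earlier work. Sections 3 and 4 define the method and the instance, and Section 5 states the results. Appendix A contains the listings and Appendix B the proofs.

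## 2. Related work

**Sequential convexification.** Normal refresh is a proximal form of the convex feasible set algorithm [2] and of the convex–concave procedure [3]. The Łojasiewicz argument of Attouch and Bolte [4] gives convergence of related schemes on semialgebraic problems, with rates that depend on the problem's exponent [5, 6]. D'Acunto and Kurdyka [7] bound that exponent for polynomials, and Li, Mordukhovich, and Phạm [8] apply their bound to constraint systems. Theorem 5.1 combines these known tools. The main contribution here is the lower bound.

**Repeated squaring.** Chains of squarings are the classical source of exponentially poor error bounds [9, 10]. Rates for projection methods on convex semialgebraic sets are studied in [11]. If the quadratic constraints may be designed freely, a very flat minimizer is easy to obtain: minimize $\sum_{j=0}^{\ell}z_j^2-\sum_{j=1}^{\ell}z_j$ subject to $z_j\le z_{j-1}^2$. For congruent disks, the feasible set and the Hessian of the cost are fixed. Only $2N$ goal coordinates can be chosen, while exponentially many Taylor coefficients must vanish. We know of no earlier exponential lower bound in this setting.

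**Linkages.** We borrow two mechanical ideas. Toggles in series give bar frameworks with flexes of exponential order [12, 13]. Springs of zero free length can balance a linkage along a whole motion [14]. The frameworks in [12, 13] have dependent constraint gradients, and their bars may carry tension. Our contacts must be independent, of unit length, and strictly compressed, and the disks must not overlap. Lemma 4.2 reconciles these requirements. It adapts the classical replacement of a link by point masses at its joints.

**Saddles.** The ring in [1, Theorem 6.19] is a strict saddle. Gradient descent can need exponential time to pass a sequence of strict saddles of a specially built function [15]. Our example has a single degenerate saddle, and the delay is doubly exponential.

## 3. Problem formulation and normal refresh

Let $p=(p_1,\dots,p_N)\in(\mathbb R^2)^N$. For a pair $e=\{i,j\}$ with $i<j$, put $B_ep=p_i-p_j$. We write $|\cdot|$ for the planar norm and $\|\cdot\|$ for stacked Euclidean norms. Consider

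$$
\min_p F(p)\quad\text{subject to}\quad |B_ep|\ge d_e\quad(e\in\mathcal E),\tag{3.1}
$$

where $\mathcal E$ is a set of pairs, $d_e>0$, and $F$ is quadratic and strongly convex with modulus $\mu$. The *congruent program* with goals $q$ is

$$
\min_p \tfrac12\|p-q\|^2\quad\text{subject to}\quad |p_i-p_j|\ge1\quad(i<j).\tag{3.2}
$$

Set

$$
n_e(p)=\frac{B_ep}{|B_ep|},\qquad h_e(p)=|B_ep|-d_e,\qquad g_e(p)=\tfrac12\big(|B_ep|^2-d_e^2\big).
$$

For a fixed $\kappa\ge0$, the refresh map is

$$
Tp=\arg\min_z\Big\{F(z)+\tfrac\kappa2\|z-p\|^2:\ n_e(p)^\top B_ez\ge d_e\ \ (e\in\mathcal E)\Big\}.\tag{3.3}
$$

A *run* is a sequence $p^{k+1}=Tp^k$ whose initial centers are distinct. Its step lengths are $s_k=\|p^{k+1}-p^k\|$.

For $\kappa>0$ and a feasible start, this is the outer loop of [1, Theorem 6.17] in position variables. A large box that is never active serves as the compact local set, and $2p^k$ is a uniform strict point. Our lower bounds therefore apply within the setting of that theorem.

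**Lemma 3.1.** *If the centers of $p$ are distinct, then $Tp$ is well defined and feasible. If the halfspace of $e$ is active at $Tp$, then*

$$
2g_e(Tp)=|B_eTp-d_en_e(p)|^2\le|B_e(Tp-p)|^2.\tag{3.4}
$$

*If $p$ is feasible, then the segment $[p,Tp]$ is feasible, $F\le F(p)$ on it, and*

$$
F(p)-F(Tp)\ge(\kappa+\mu/2)\|Tp-p\|^2.\tag{3.5}
$$

## 4. A balanced chain of disks

### 4.1. Construction

Identify the plane with $\mathbb C$. Fix $\ell\ge1$ and put

$$
N=4\ell+2,\qquad m=2^{\ell+1}.
$$

Let $u_j=1$ for even $j$ and $u_j=\mathrm e^{\mathrm i\pi/6}$ for odd $j$. Name the centers $a_j,b_j$ for $0\le j\le\ell$, and $c_j^+,c_j^-$ for $1\le j\le\ell$. Define $p^\star$ by

$$
a_0^\star=0,\qquad b_j^\star=a_j^\star+u_j,\qquad a_j^\star=b_{j-1}^\star+u_{j-1},\qquad c_j^{\pm\star}=b_{j-1}^\star+\mathrm e^{\pm\mathrm i\pi/3}u_{j-1}.\tag{4.1}
$$

The contact $a_jb_j$ is *bar $j$*. The five contacts of the two equilateral triangles $b_{j-1}a_jc_j^\pm$ form *diamond $j$*. Let $\mathcal C$ be the set of these $6\ell+1$ contacts. The short diagonal $b_{j-1}a_j$ of diamond $j$ is collinear with bar $j-1$ and makes an angle of $30^\circ$ with bar $j$.

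For $\sigma\in\{1/3,-1/30\}$, assign the following multipliers.

| Contact | Diamond edge | Bar $0$ | Bars $1,\dots,\ell-1$ | Bar $\ell$ |
|---|---|---|---|---|
| $\nu_e$ | $1/5$ | $2/3$ | $1$ | $2/3-\sigma$ |

The goals in (3.2) are

$$
q=\Omega p^\star,\qquad \Omega=I-\sum_{e\in\mathcal C}\nu_eB_e^\top B_e.\tag{4.2}
$$

Their coordinates have the form $(A+A'\sqrt3)/60$ with integers $A,A'=O(N)$.

For this instance, $g$ and $h$ denote vectors indexed by $\mathcal C$. Write $x=p-p^\star$ and $F^\star=F(p^\star)$. Expanding the squares gives the exact identity

$$
F(p)-F^\star=\nu^\top g(p)+\tfrac12x^\top\Omega x.\tag{4.3}
$$

A constant is *absolute* if it does not depend on $\ell$, $\sigma$, or $\kappa$.

**Lemma 4.1.** *At $p^\star$, every pair outside $\mathcal C$ has distance at least $\sqrt2$. The point $p^\star$ is KKT, with multipliers $\nu_e\in[1/5,1]$ on $\mathcal C$. For an absolute $c>0$, one has $\|Dg(p^\star)^\top\omega\|\ge c\|\omega\|$ for all $\omega\in\mathbb R^{\mathcal C}$.*

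### 4.2. Balance and repeated squaring

Let $\mathcal M$ be the part of $\{g=0\}$ in a small ball of absolute radius about $p^\star$. Put

$$
(M_0,\lambda_0)=(3,\tfrac23),\qquad (M_j,\lambda_j)=(4,\tfrac12)\ \ (0<j<\ell),\qquad (M_\ell,\lambda_\ell)=(3,\tfrac13).
$$

The point $(1-\lambda_j)a_j+\lambda_jb_j$ is the *pivot* of bar $j$. Let $o_j$ be its displacement from its position at $p^\star$. Let $\theta_j=\arg((b_j-a_j)/u_j)$ be the rotation of the bar.

**Lemma 4.2.** *On $\mathcal M$,*

$$
F-F^\star=\frac12\sum_{j=0}^{\ell}M_j|o_j|^2+\sigma(1-\cos\theta_\ell).\tag{4.4}
$$

Thus the cost depends only on the pivots and the last angle, although every contact is compressed. The next lemma shows that each diamond squares the angle when the pivots are at rest.

**Lemma 4.3.** *On $\mathcal M$,*

$$
\theta_j=f_j(\theta_{j-1},\,o_j-o_{j-1}),\qquad f_j(\theta,0)=\beta_j\theta^2+O(\theta^3),\qquad\beta_j\ne0,\tag{4.5}
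$$

*where the analytic functions $f_j$ belong to a finite list independent of $\ell$. With $t=\theta_0$, this recursion defines an analytic parametrization $p(t,o)$ on a ball of absolute radius. It covers all points of $\mathcal M$ within an absolute distance of $p^\star$. For an absolute $C$,*

$$
\|Dp(t,o)\|\le C,\qquad |t|+\|o\|\le C\|p(t,o)-p^\star\|.
$$

*The function $E(t,o)=F(p(t,o))-F^\star$ is strongly convex in $o$ with modulus $1/2$.*

**Proposition 4.4.** *There are absolute constants $r,c_0,C_0>0$ with the following properties.*

*(i) For $|t|\le r$, one has $(c_0|t|)^m\le E(t,0)/\sigma\le(C_0|t|)^m$.*

*(ii) Every feasible $p$ with $\|x\|\le r$ satisfies*

$$
F(p)-F^\star\ge\begin{cases}(c_0\|x\|)^m,&\sigma=1/3,\\-(C_0\|x\|)^m,&\sigma=-1/30.\end{cases}
$$

*(iii) The only KKT point with $\|x\|\le r$ is $p^\star$.*

*(iv) On $\mathcal T=\ker Dg(p^\star)$, the form $\Omega$ is positive semidefinite. Its kernel is spanned by $v=\partial_tp(0,0)$.*

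For $\sigma=1/3$, the point $p^\star$ is therefore a strict local minimizer. For $\sigma=-1/30$, it satisfies the second-order necessary condition but is not a local minimizer.

## 5. Convergence analysis

**Proof roadmap.** Theorem 5.1 applies an effective gradient inequality to a cubic Lagrangian. The lower bounds rest on Proposition 4.4 and on a closed formula for the refresh map near $p^\star$ (Lemma 5.5). Theorem 5.2 reduces that map to a scalar recursion. Theorem 5.4 shows that, after a transient of short total length, a run has too little cost left to move.

### 5.1. The worst-case exponent

**Theorem 5.1.** *For every program (3.1) and every $\kappa\ge0$, each run converges to a KKT point $p^\infty$. With $R=6^{4N}$,*

$$
\|p^k-p^\infty\|\le\sum_{j\ge k}s_j=O\big(k^{-1/(R-2)}\big),\qquad F(p^k)-F(p^\infty)=O\big(k^{-R/(R-2)}\big).
$$

*The implied constants may depend on the run.*

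**Theorem 5.2.** *Take the goals (4.2) with $\sigma=1/3$, and let $\kappa\ge0$. Every run starting in a sufficiently small neighborhood of $p^\star$ converges to $p^\star$. For almost every such start,*

$$
\|p^k-p^\star\|\sim A_\ell\Big(\frac{1+\kappa}{k}\Big)^{1/(m-2)},\qquad s_k=\Theta\big(k^{-(m-1)/(m-2)}\big),
$$

*where $A_\ell>0$ depends only on $\ell$.*

Fix $\kappa\ge0$. Let $\alpha_N$ be the supremum of all $\alpha$ such that every run with a feasible start, on every congruent program with $N$ disks, has position error $O(k^{-\alpha})$.

**Corollary 5.3.** *For $N\ge6$,*

$$
6^{-4N}\le\alpha_N\le\frac1{2^{\lfloor(N+2)/4\rfloor}-2}.
$$

*Every run on (3.1) has $\sum_ks_k<\infty$. For each $\beta\in(0,1)$, some congruent program has a run with a feasible start and $\sum_ks_k^\beta=\infty$.*

### 5.2. Stalling at fixed accuracy

**Theorem 5.4.** *For each $\kappa\ge0$ there are $\delta,\eta>0$, independent of $\ell$, such that the following holds for the goals (4.2), with $K=2^{2^\ell}$.*

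*(i) Let $\sigma=1/3$. There is a feasible $\bar p$ with $\|\bar p-p^\star\|=\delta$ such that every run with $\|p^0-\bar p\|\le\eta$ converges to $p^\star$. Nevertheless, $p^k$ is at distance at least $\delta/2$ from every KKT point for all $k\le K$, and $s_K\le1/K$.*

*(ii) Let $\sigma=-1/30$. Every run with $\|p^0-p^\star\|\le\eta$ satisfies $\|p^k-p^\star\|\le\delta/2$ for all $k\le K$. There is no local minimizer within distance $2\delta$ of $p^\star$.*

In (i), each normal changes by $O(1/K)$ at step $K$. Alignment to doubly exponential accuracy therefore does not certify that a KKT point is near.

Both lower bounds use the following lemma. Write $J=Dh(p)$, $J^\dagger=J^\top(JJ^\top)^{-1}$, and $P=I-J^\dagger J$.

**Lemma 5.5.** *For the goals (4.2), there are $r_\kappa,C>0$, depending only on $\kappa$, with the following properties.*

*(i) On $\|x\|\le r_\kappa$, the map $T$ is analytic and $C$-Lipschitz, all halfspaces in $\mathcal C$ are active at $Tp$, and*

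$$
Tp=p-J^\dagger h(p)-\frac1{1+\kappa}P\Omega x.\tag{5.1}
$$

*(ii) On the same ball, $F(Tp)-F^\star\le C\|Tp-p\|^2+(C\|x\|)^m$.*

*(iii) Let $\sigma=1/3$ and $0<r'\le r$. If $p$ is feasible, $\|x\|<r'$, and $F(p)-F^\star<(c_0r')^m$, then the run from $p$ stays within distance $r'$ of $p^\star$ and converges to $p^\star$.*

## 6. Conclusions

For strongly convex quadratic position costs, the cluster-point guarantee of [1] improves to convergence with exponent $2^{-O(N)}$. Congruent disks show that this order is optimal, even under uniform LICQ and strict complementarity.

The goals in the construction are tuned, and no claim is made about typical goals. The slow quantity is the position error; the cost gap is $o(1/k)$ by Theorem 5.1. The bases $2^{1/4}$ and $6^4$ in Corollary 5.3 do not match, and the exact base remains open.

## Appendix A. The refresh map and the instance

**Algorithm A.1** Normal refresh (exact subproblems)

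**Require:** $p^0$ with distinct centers, $\kappa\ge0$

1. **for** $k=0,1,\dots$ **do**
2. &emsp;$n_e\leftarrow B_ep^k/|B_ep^k|$ for $e\in\mathcal E$
3. &emsp;$p^{k+1}\leftarrow$ the minimizer in (3.3) with $p=p^k$
4. **end for**

**Algorithm A.2** Goals of the balanced chain

**Require:** $\ell\ge1$, $\sigma\in\{1/3,-1/30\}$

1. place $p^\star$ by (4.1) and assign $\nu$ by the table in Section 4.1
2. $q_i\leftarrow p_i^\star-\sum_{j:\{i,j\}\in\mathcal C}\nu_{ij}(p_i^\star-p_j^\star)$ for every disk $i$

## Appendix B. Proofs

The positive constants $c,C$ may change from line to line. They are absolute in B.2 and B.3, and depend only on $\kappa$ in B.4 and B.6. Radii are reduced finitely many times, with the same dependence. In B.1 and B.5, constants may depend on the instance.

### Appendix B.1. Descent and the general rate

*Proof of Lemma 3.1.* A large multiple of $p$ satisfies all halfspaces, so the strongly convex subproblem has a unique minimizer. Each halfspace implies its disk constraint.

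If $e$ is active, then $B_eTp-d_en_e(p)$ is the component of $B_e(Tp-p)$ orthogonal to $n_e(p)$. This gives (3.4).

A feasible $p$ satisfies its own halfspaces, and hence so does $[p,Tp]$. Strong convexity of the subproblem with modulus $\mu+\kappa$ gives (3.5). Convexity of $F$ gives the bound on the segment. □

*Proof of Theorem 5.1.* We use the following result of [7]. If $\mathcal L$ is a real polynomial of degree $d\ge2$ in $n$ variables with a critical point $z_0$, then near $z_0$,

$$
\|\nabla\mathcal L(z)\|\ge c\,|\mathcal L(z)-\mathcal L(z_0)|^{1-1/R'},\qquad R'=d(3d-3)^{n-1}.\tag{B.1}
$$

The inequality remains true near $z_0$ with any larger $R'$.

By Lemma 3.1, the run is bounded, $s_k\to0$, and $F(p^k)$ decreases to a limit $F_\infty$ for $k\ge1$. Put $\Delta_k=F(p^k)-F_\infty$. Optimality in (3.3) and Carathéodory's theorem give

$$
\nabla F(p^{k+1})+\kappa(p^{k+1}-p^k)=\sum_{e\in S_k}\nu_e^kB_e^\top n_e(p^k),\qquad\nu_e^k\ge0,\tag{B.2}
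$$

where $S_k$ consists of at most $2N$ active halfspaces. The inner product of (B.2) with $p^{k+1}$ shows that $\sum_e\nu_e^kd_e$ is bounded.

Let $\mathcal L_S(p,\nu)=F(p)-\sum_{e\in S}\nu_eg_e(p)/d_e$. By (3.4) and (B.2),

$$
\|\nabla\mathcal L_{S_k}(p^{k+1},\nu^k)\|\le Cs_k,\qquad|\mathcal L_{S_k}(p^{k+1},\nu^k)-F(p^{k+1})|\le Cs_k^2.\tag{B.3}
$$

We claim that $\Delta_{k+1}\le Cs_k^{R/(R-1)}$ for large $k$. Otherwise, this fails with constants tending to infinity along a subsequence. We may assume that $S_k=S$ is fixed and that $(p^{k+1},\nu^k)$ converges along it. By (B.3), the limit is a critical point of $\mathcal L_S$ with value $F_\infty$. This polynomial has degree at most three and at most $4N$ variables. Hence (B.1) holds with $R'=R$, and (B.3) gives a contradiction.

Put $\beta=1-2/R$. The claim and (3.5) give $\Delta_{k+1}^{1+\beta}\le C(\Delta_k-\Delta_{k+1})$. If $\Delta_k=0$ for some $k\ge1$, the run is eventually constant. Otherwise, $\Delta_{k+1}^{-\beta}-\Delta_k^{-\beta}\ge c$ for large $k$. This follows from the mean value theorem when $\Delta_{k+1}\ge\Delta_k/2$. In the other case, the difference is at least $(2^\beta-1)\Delta_1^{-\beta}$.

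Thus $\Delta_k=O(k^{-R/(R-2)})$, and

$$
\sum_{j=k}^{2k-1}s_j\le C\sqrt{k\Delta_k}=O\big(k^{-1/(R-2)}\big).
$$

Summing over dyadic blocks proves convergence and the rate. A subsequential limit of (B.2) and (3.4) gives the KKT conditions at $p^\infty$. □

### Appendix B.2. Regularity and balance

*Proof of Lemma 4.1.* The centers are covered by the blocks

$$
a_j^\star+u_j\{0,\ 1,\ 2,\ \sqrt3\,\mathrm e^{\pm\mathrm i\pi/6}\},\qquad0\le j\le\ell.
$$

Within a block, the pairs at distance one are the listed contacts. The other distances are $\sqrt3$ and $2$.

Consecutive blocks share a point. Move it to the origin by an isometry that takes $u_{j-1}$ to $1$ and $u_j$ to $\mathrm e^{\mathrm i\pi/6}$. The remaining points of the two blocks become

$$
\{-2,\ -1,\ \mathrm e^{\pm2\pi\mathrm i/3}\}\quad\text{and}\quad\{\sqrt3,\ \mathrm e^{\mathrm i\pi/6},\ 2\mathrm e^{\mathrm i\pi/6},\ \sqrt3\,\mathrm e^{\mathrm i\pi/3}\}.
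$$

All have modulus at least one. Each cross pair subtends an angle of at least $90^\circ$, except one pair with squared distance $4-\sqrt3>2$.

In the direction $\mathrm e^{\mathrm i\pi/12}$, the blocks project into consecutive intervals of length $2\cos(\pi/12)>\sqrt2$. This separates nonconsecutive blocks. The KKT property now follows from (4.3).

Let $y=Dg(p^\star)^\top\omega$. The disk $c_j^\pm$ has exactly two contacts, and they are not parallel. Its block of $y$ therefore determines their coefficients. The two remaining contacts at $a_j$ have directions $u_{j-1}$ and $u_j$, so the block at $a_j$ then determines their coefficients. The block at $a_0$ determines the coefficient of bar $0$.

Consequently, the coefficients of diamond $j$ and bar $j$ are bounded by $C(|y_{a_j}|+|y_{c_j^+}|+|y_{c_j^-}|)$. Squaring and summing gives $\|\omega\|\le C\|y\|$. □

We record two consequences. Each disk has at most four contacts, so $\sum_{e\in\mathcal C}|B_ey|^2\le8\|y\|^2$ and $\|\Omega\|\le8$. On a ball of absolute radius, $Dg$ and $J$ are therefore bounded and Lipschitz in operator norm, with absolute constants. Since $J(p^\star)=Dg(p^\star)$, Lemma 4.1 gives the same properties for their right inverses $Dg^\dagger$ and $J^\dagger$ on a smaller ball.

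Next, solve $\dot z=-Dg(z)^\dagger g(p)$ with $z(0)=p$. The speed is at most $C\|g(p)\|\le C\|x\|$, so the solution stays in that ball up to time one when $\|x\|$ is small. Since $g(z(\tau))=(1-\tau)g(p)$, the point $\tilde p=z(1)$ satisfies

$$
\tilde p\in\mathcal M,\qquad\|\tilde p-p\|\le C\|g(p)\|.\tag{B.4}
$$

Subtracting the identities (4.3) at $p$ and $\tilde p$ gives

$$
|F(p)-F(\tilde p)-\nu^\top g(p)|\le C\|x\|\,\|g(p)\|.\tag{B.5}
$$

*Proof of Lemma 4.2.* Consider diamond $j$, and write $a=a_j$, $b=b_{j-1}$. On $\mathcal M$,

$$
c_j^\pm=\frac{a+b}2\pm\frac{\mathrm i\sqrt3}2(a-b).
$$

This relation is linear, so it also holds for displacements. The parallelogram law gives

$$
|x_{c_j^+}|^2+|x_{c_j^-}|^2=\tfrac12|x_a+x_b|^2+\tfrac32|x_a-x_b|^2=|x_a|^2+|x_b|^2+|x_a-x_b|^2.
$$

Each of the five edges has $|B_ex|=|x_a-x_b|$, and their multipliers sum to one. They cancel the last term. In $x^\top\Omega x$, the disks $c_j^\pm$ and the five edges thus contribute exactly $|x_a|^2+|x_b|^2$.

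After this substitution, the ends of bar $j$ carry the weights $M_j(1-\lambda_j)$ and $M_j\lambda_j$. These are $(1,2)$ for the first bar, $(2,2)$ for interior bars, and $(2,1)$ for the last. The total contribution of bar $j$ is

$$
M_j|o_j|^2+\big(M_j\lambda_j(1-\lambda_j)-\nu_{a_jb_j}\big)\,|x_{b_j}-x_{a_j}|^2.
$$

The coefficient in parentheses is zero for $j<\ell$ and is $\sigma$ for $j=\ell$. Finally, $|x_{b_\ell}-x_{a_\ell}|^2=2(1-\cos\theta_\ell)$. Apply (4.3) with $g=0$. □

### Appendix B.3. Repeated squaring

*Proof of Lemma 4.3.* On $\mathcal M$,

$$
x_{a_j}=o_j-\lambda_ju_j(\mathrm e^{\mathrm i\theta_j}-1),\qquad x_{b_j}=o_j+(1-\lambda_j)u_j(\mathrm e^{\mathrm i\theta_j}-1).\tag{B.6}
$$

Put $w_j=o_j-o_{j-1}$, $\rho_j=1-\lambda_{j-1}$, and $\zeta_j=u_j/u_{j-1}=\mathrm e^{\pm\mathrm i\pi/6}$. The condition $|a_j-b_{j-1}|=1$ becomes $G_j=0$, where

$$
2G_j=\big|1+\bar u_{j-1}w_j-\lambda_j\zeta_j(\mathrm e^{\mathrm i\theta_j}-1)-\rho_j(\mathrm e^{\mathrm i\theta_{j-1}}-1)\big|^2-1.
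$$

At the origin, $\partial G_j/\partial\theta_j=\lambda_j\operatorname{Im}\zeta_j=\pm\lambda_j/2$. When $\theta_j=0$ and $w_j=0$, one has $G_j=\rho_j(1+\rho_j)(1-\cos\theta_{j-1})$. The implicit function theorem gives the unique small solution $\theta_j=f_j(\theta_{j-1},w_j)$, with

$$
f_j(\theta,w)=-\frac{\operatorname{Re}(\bar u_{j-1}w)+\frac12\rho_j(1+\rho_j)\theta^2}{\lambda_j\operatorname{Im}\zeta_j}+O\big(|\theta|^3+|\theta||w|+|w|^2\big).\tag{B.7}
$$

Only finitely many parameter combinations occur. This proves (4.5).

On an absolute neighborhood, $|\partial_\theta f_j|\le1/2$ and $\|\partial_wf_j\|\le C$. Hence

$$
|\theta_j|\le\tfrac12|\theta_{j-1}|+C|w_j|.\tag{B.8}
$$

For small $(t,o)$, induction keeps the recursion in that neighborhood, and $\|\theta\|\le C(|t|+\|o\|)$. Along a straight line in $(t,o)$, the chain rule gives

$$
|\dot\theta_j|\le\tfrac12|\dot\theta_{j-1}|+C|\dot w_j|,\qquad|\ddot\theta_j|\le\tfrac12|\ddot\theta_{j-1}|+C\big(|\dot\theta_{j-1}|+|\dot w_j|\big)^2.\tag{B.9}
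$$

In particular, $\|\dot\theta\|\le C(|\dot t|+\|\dot o\|)$.

Now (B.6) and the formula for $c_j^\pm$ define $p(t,o)\in\mathcal M$, with $\|Dp\|\le C$. Conversely, the definitions of $\theta$ and $o$ give $\|\theta\|+\|o\|\le C\|x\|$. Uniqueness of the small solution then proves the covering statement.

Let $\phi$ be the linear part of $w\mapsto f_\ell(0,w)$. Since $\lambda_\ell=1/3$,

$$
\phi(w_\ell)^2\le36|w_\ell|^2\le72\|o\|^2.\tag{B.10}
$$

Fix $t$ and vary $o$ along a line in a parameter ball of radius $r_1$. By (B.7) and (B.9), $\dot\theta_\ell=\phi(\dot w_\ell)+O(r_1\|\dot o\|)$ and $|\ddot\theta_\ell|\le C\|\dot o\|^2$. Differentiating (4.4) twice and using $\sigma\ge-1/30$ gives

$$
\ddot E\ge\Big(3-\frac{72}{30}-Cr_1\Big)\|\dot o\|^2\ge\tfrac12\|\dot o\|^2
$$

for a small absolute $r_1$. □

Strong convexity implies, for any two admissible values $o$ and $o'$,

$$
E(t,o)\le E(t,o')+\|\partial_oE(t,o)\|^2.\tag{B.11}
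$$

*Proof of Proposition 4.4.* (i) When $o=0$, (4.5) gives $c\theta_{j-1}^2\le|\theta_j|\le C\theta_{j-1}^2$, with $c\le1\le C$. Therefore

$$
(c|t|)^{m/2}\le|\theta_\ell|\le(C|t|)^{m/2}.\tag{B.12}
$$

Insert this in (4.4). Absolute factors can be absorbed into the bases.

(ii) First work on $\mathcal M$. Let $\sigma=1/3$ and $\omega=\|o\|+|\theta_\ell|$. Then $\omega\le C\sqrt E$, and we may assume $\omega\le1$. By (4.5),

$$
c\theta_{j-1}^2\le|f_j(\theta_{j-1},0)|\le|\theta_j|+C\omega.
$$

The numbers $z_j=|\theta_j|+\omega$ thus satisfy $z_{j-1}^2\le Cz_j$. Iteration gives $(z_0/C)^{2^\ell}\le z_\ell/C\le2\omega/C$. Since $z_0\ge|t|+\|o\|\ge c\|x\|$, we obtain $E\ge(c\|x\|)^m$.

Let $\sigma=-1/30$. By (4.4) and (B.9), $\|\partial_oE(t,0)\|\le C|\theta_\ell(t,0)|$. Then (B.11) and (B.12) give

$$
E(t,o)\ge E(t,0)-\|\partial_oE(t,0)\|^2\ge-(C|t|)^m.
$$

Now let $p$ be any feasible point near $p^\star$. Since $g\ge0$ and $\nu_e\ge1/5$, one has $\nu^\top g\ge\|g\|/5$. For small $r$, (B.5) yields

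$$
F(p)\ge F(\tilde p)+\tfrac1{10}\|g(p)\|.
$$

For negative $\sigma$, conclude with $\|\tilde p-p^\star\|\le C\|x\|$. For positive $\sigma$, (B.4) shows that $\|\tilde p-p^\star\|\ge\|x\|/2$ or $\|g(p)\|\ge c\|x\|$. Either alternative gives the bound.

(iii) Let $p$ be a KKT point near $p^\star$, with multiplier $\nu'$. Pairs outside $\mathcal C$ are inactive. By (4.3), $Dg(p)^\top(\nu'-\nu)=\Omega x$, so $\|\nu'-\nu\|\le C\|x\|<1/5$. All multipliers on $\mathcal C$ are positive. Hence $p=p(t,o)$ lies on $\mathcal M$ and is a critical point of $E$.

If $\theta_\ell=0$, then $\partial_oE=0$ gives $o=0$, and (B.12) gives $t=0$.

Suppose $\theta_\ell\ne0$. Then

$$
0=\partial_tE=\sigma\sin\theta_\ell\prod_{j=1}^{\ell}\partial_\theta f_j(\theta_{j-1},w_j),
$$

so some factor of the product vanishes. For that $j$, (B.7) gives $|\theta_{j-1}|\le C|w_j|$. Applying (B.8) from that index onward gives $|\theta_{\ell-1}|\le C\|o\|$.

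Differentiate in the direction $\dot t=0$, $\dot o=o$. By (B.7) and (B.9), both $\theta_\ell$ and $\dot\theta_\ell$ equal $\phi(w_\ell)+O(\|o\|^2)$. With (B.10), this gives

$$
0=\dot E=\sum_jM_j|o_j|^2+\sigma\phi(w_\ell)^2+O(\|o\|^3)\ge\tfrac35\|o\|^2-C\|o\|^3.
$$

For small $r$, we get $o=0$. Then $\theta_\ell=0$, a contradiction.

(iv) By (4.3) and (4.4), the value of the form $\Omega$ on the tangent vector with coordinates $(\dot t,\dot o)$ is $\sum_jM_j|\dot o_j|^2+\sigma\phi(\dot w_\ell)^2$. By (B.10), this is nonnegative and vanishes exactly when $\dot o=0$. □

### Appendix B.4. The local refresh map

*Proof of Lemma 5.5.* (i) In terms of the step $y=z-p$, the subproblem minimizes $\nabla F(p)^\top y+\frac{1+\kappa}2\|y\|^2$ subject to $h_e(p)+\nabla h_e(p)^\top y\ge0$.

Let $y$ be the step in (5.1). Then $h+Jy=0$ and $\|y\|\le C\|x\|$. For small $r_\kappa$, all constraints outside $\mathcal C$ hold strictly by Lemma 4.1. Put $\tilde\nu_e=\nu_e|B_ep|$. By (4.3), $\nabla F(p)=\Omega x+J^\top\tilde\nu$, so

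$$
\nabla F(p)+(1+\kappa)y=J^\top\nu^+,\qquad\nu^+=\tilde\nu+(JJ^\top)^{-1}\big(J\Omega x-(1+\kappa)h\big).
$$

Since $\|\nu^+-\nu\|\le C\|x\|<1/5$, these multipliers are positive. Thus $y$ is the minimizer. Each of $J^\dagger$, $P$, $h$, and $\Omega x$ is analytic, uniformly bounded, and uniformly Lipschitz on the ball. This proves (i).

On $\mathcal M$, the formula reduces to

$$
Tp-p=-\frac1{1+\kappa}P\nabla F(p),\tag{B.13}
$$

and $P\nabla F$ is the gradient of $F$ along $\mathcal M$.

(ii) Put $s=\|Tp-p\|\le C\|x\|$. By (3.4), $\sum_{e\in\mathcal C}g_e(Tp)\le4s^2$. Apply (B.4) and (B.5) at $Tp$. They give a point $\tilde p=p(t,o)$ with

$$
\|\tilde p-Tp\|\le Cs^2,\qquad F(Tp)-F^\star\le E(t,o)+Cs^2,\qquad|t|\le C\|x\|.
$$

The Lipschitz bound in (i) gives $\|T\tilde p-\tilde p\|\le Cs$. By (B.13) and $\|Dp\|\le C$, we get $\|\partial_oE(t,o)\|\le Cs$. Now use (B.11) with $o'=0$ and Proposition 4.4(i).

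(iii) Every segment of the run is feasible and has cost at most $F(p)$. By Proposition 4.4(ii), no segment meets the sphere $\|x\|=r'$. The run converges to a KKT point by Theorem 5.1. That point is $p^\star$ by Proposition 4.4(iii). □

### Appendix B.5. The exact rate

*Proof of Theorem 5.2.* Continuity of $T$ and Lemma 5.5(iii) show that runs starting sufficiently near $p^\star$ stay in any prescribed neighborhood and converge to $p^\star$. The remaining argument is a center-manifold reduction [16], which we carry out directly because $T$ is not invertible.

*Step 1: coordinates.* Let $\psi(t)$ be the analytic solution of $\partial_oE(t,\psi(t))=0$ with $\psi(0)=0$. It minimizes $E(t,\cdot)$. Proposition 4.4(iv) gives $\psi'(0)=0$. Parts (i) and (ii) of that proposition bound $\varphi(t)=E(t,\psi(t))$ above and below by positive multiples of $t^m$. Since $\varphi$ is analytic,

$$
\varphi(t)=at^m+O(t^{m+1}),\qquad a>0.
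$$

The functions $t=\theta_0$ and $o$ are also defined off $\mathcal M$. With $y=(o-\psi(t),g)$, the pair $(t,y)$ is an analytic chart of $\mathbb R^{2N}$ near $p^\star$. The axis $y=0$ has tangent $v$.

By (5.1), $DT(p^\star)=P(I-\Omega/(1+\kappa))$. Its range lies in $\mathcal T$, and its restriction to $\mathcal T$ is self-adjoint. Proposition 4.4(iv) and $\Omega\preceq I$ show that $1$ is a simple eigenvalue, with eigenvector $v$. All other eigenvalues lie in $[0,1)$.

We can therefore choose a linear functional $L$ such that, in the coordinates $\xi=t+Ly$ and $y$, the derivative is $\operatorname{diag}(1,A)$, where $A$ has spectral radius less than one. By self-adjointness, $d\xi$ at $p^\star$ restricts to $\langle v,\cdot\rangle/\|v\|^2$ on $\mathcal T$.

On the axis, $\partial_oE=0$, so (B.13) reads

$$
Tp-p=-\frac{\varphi'(t)}{1+\kappa}\operatorname{grad}_{\mathcal M}t.
$$

At $p^\star$, one has $\langle v,\operatorname{grad}_{\mathcal M}t\rangle=1$. Writing $T=(\xi^+,y^+)$, we obtain

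$$
\xi^+(\xi,0)=\xi-b\xi^{m-1}+O(\xi^m),\qquad y^+(\xi,0)=O(|\xi|^{m-1}),\qquad b=\frac{ma}{(1+\kappa)\|v\|^2}.\tag{B.14}
$$

*Step 2: exceptional starts.* Choose a norm $\|\cdot\|_*$ and $\epsilon\in(0,1/4)$ with $\|A\|_*\le1-4\epsilon$. Work in a convex coordinate neighborhood on which $DT$ differs from $\operatorname{diag}(1,A)$ by at most $\epsilon$, in the operator norm induced by $\max(|\xi|,\|y\|_*)$.

Suppose that the difference of two points satisfies $\|\delta y\|_*\le|\delta\xi|$. Then the difference of their images satisfies

$$
\|\delta y^+\|_*\le(1-3\epsilon)|\delta\xi|,\qquad|\delta\xi^+|\ge(1-\epsilon)|\delta\xi|.\tag{B.15}
$$

In particular, the condition is preserved.

Call a run *exceptional* if $|\xi_k|\le\|y_k\|_*$ for all $k$. Such a run has $\|y_{k+1}\|_*\le(1-3\epsilon)\|y_k\|_*$, so both coordinates are $O((1-3\epsilon)^k)$. By (B.15), two distinct exceptional starts cannot have the same $y$. The set of exceptional starts is relatively closed, and Fubini's theorem shows that it has measure zero.

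*Step 3: all other starts.* Any other run has $|\xi_k|>\|y_k\|_*$ at some time. Comparison with the fixed point in (B.15) gives $\xi_k\ne0$ and $\|y_k\|_*\le|\xi_k|$ from then on. Since $\partial_y\xi^+(0)=0$, (B.14) yields

$$
\xi_{k+1}=\xi_k-b\xi_k^{m-1}+O\big(\xi_k^m+|\xi_k|\|y_k\|_*\big),\qquad\|y_{k+1}\|_*\le(1-3\epsilon)\|y_k\|_*+C|\xi_k|^{m-1}.
$$

The run tends to zero, so the first relation gives $\xi_{k+1}/\xi_k\to1$. The second then shows that $\|y_k\|_*/|\xi_k|^{m-1}$ is bounded. Hence $\xi_{k+1}=\xi_k-b\xi_k^{m-1}+O(\xi_k^m)$. As $m$ is even,

$$
|\xi_{k+1}|^{2-m}-|\xi_k|^{2-m}\longrightarrow(m-2)b.
$$

Thus $|\xi_k|\sim((m-2)bk)^{-1/(m-2)}$. Finally, $\|p^k-p^\star\|\sim\|v\||\xi_k|$ and $s_k=\Theta(|\xi_k|^{m-1})$. □

*Proof of Corollary 5.3.* Theorem 5.1 gives summability and the lower bound on $\alpha_N$.

For the upper bound, take $\ell=\lfloor(N-2)/4\rfloor$. A slight dilation of $p^\star$ is strictly feasible, so Theorem 5.2 supplies a slow run with a feasible start. Start any remaining disks at their own goals, far from the chain and from each other. They do not move or affect the run.

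For the last claim, choose $\ell$ with $\beta(m-1)/(m-2)\le1$. □

### Appendix B.6. Stalling

*Proof of Theorem 5.4.* By Proposition 4.4 and Lemma 5.5, there are $C_1,C_2\ge1$ with the following property. For all sufficiently small $\delta$, put $\varepsilon=(C_1\delta)^m$. Then every $p$ with $\|x\|\le2\delta$ satisfies

$$
-\varepsilon\le F(Tp)-F^\star\le C_2\|Tp-p\|^2+\varepsilon,\tag{B.16}
$$

and every point $p(t,0)$ in this ball satisfies $|E(t,0)|\le\varepsilon$. The constants $C,C_1,\dots,C_4$ in this proof do not depend on $\delta$, $\eta$, or $\ell$.

In case (i), choose $\bar p=p(t,0)$ at distance $\delta$ from $p^\star$. In case (ii), take $\bar p=p^\star$. By (3.5) and (B.16), $\|T\bar p-\bar p\|\le2\sqrt\varepsilon$. If $\|p^0-\bar p\|\le\eta\le\delta/2$, the Lipschitz bound on $T$ gives

$$
s_0\le C\eta+2\sqrt\varepsilon.\tag{B.17}
$$

Put $\Delta_k=F(p^k)-F^\star$ and $\gamma=2C_2/(1+2C_2)<1$. By (B.16), $\Delta_1-\varepsilon\le C_2s_0^2$.

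Suppose that $p^0,\dots,p^k$ lie in the ball $\|x\|\le2\delta$. For $1\le j\le k$, (3.5) and (B.16) give $\Delta_{j+1}\le2C_2(\Delta_j-\Delta_{j+1})+\varepsilon$. Equivalently, $\Delta_{j+1}-\varepsilon\le\gamma(\Delta_j-\varepsilon)$. Therefore

$$
\Delta_j\le\varepsilon+C_2\gamma^{j-1}s_0^2,\qquad s_j^2\le2(\Delta_j+\varepsilon)\le4\varepsilon+2C_2\gamma^{j-1}s_0^2.\tag{B.18}
$$

Summing the step lengths and using (B.17) yields

$$
\|p^{k+1}-\bar p\|\le C_3\big(\eta+(k+1)\sqrt\varepsilon\big).\tag{B.19}
$$

Recall that $K=2^{m/2}$ and $m\ge4$. If $2C_1\delta\le1$, then

$$
K\sqrt\varepsilon=(2C_1\delta)^{m/2}\le(2C_1\delta)^2.
$$

Take $\delta$ so small that $C_3(2C_1\delta)^2\le\delta/4$, and take $\eta\le\delta/(4C_3)$. Induction in (B.19) gives

$$
\|p^k-\bar p\|\le\delta/2\qquad(0\le k\le K).
$$

With $2\delta\le r$, Proposition 4.4(iii) proves the distance claim in (i).

In case (ii), LICQ holds at all feasible points of the ball, so any local minimizer there is a KKT point and equals $p^\star$. Proposition 4.4(i) excludes $p^\star$. This proves (ii).

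It remains to prove convergence and the step bound in (i). For any fixed $\delta$, the quantity $\gamma^{2^{m/2}-1}(C_1\delta)^{-m}$ is bounded in $m$. We may therefore reduce $\eta$ so that $\gamma^{K-1}\eta^2\le\varepsilon$ for every $\ell$. Then (B.17) and (B.18) give

$$
\max\{\Delta_K,\ s_K^2\}\le C_4\varepsilon.
$$

Since $C_4$ does not depend on $\delta$, we can fix $\delta$ first, so that also $C_4(C_1\delta)^m<\min\{(c_0r)^m,2^{-m}\}$ for all $m\ge4$, and then fix $\eta$. It follows that $s_K\le1/K$. Lemma 5.5(iii), applied to $p^K$ with $r'=r$, shows that the run converges to $p^\star$. □
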